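# Only Believing and Distributed Belief in the Universal Belief Base Model: Three Introspective Agents Yield Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the universal epistemic model built from belief bases when the agents are introspective and the language expresses distributed belief and 'only believing'. For three or more agents, we show that (i) validity is many-one equivalent to true second-order arithmetic, and so is model checking at the state where all belief bases are empty, and (ii) over finite states, with 'believing at most' in the language, both problems are equivalent to true first-order arithmetic. The difficulty does not depend on belief bases. With three or more agents, no possibility structure satisfying a weak completeness condition has a recursively enumerable logic, and second-order arithmetic reduces to the logic of supports in the Mertens–Zamir universal type space. In the universal model for belief, validity becomes decidable if any one of introspection, distributed belief and only believing is dropped.

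## 1 Introduction

A universal model of interactive belief is meant to exclude no state of mind that an agent could have. Mertens & Zamir [19] constructed one for probabilistic beliefs. Qualitative counterparts are due to Fagin, Halpern & Vardi [9] and to Mariotti, Meier & Piccione [18]. Such models are needed for 'only believing' [15], since the statement that $\varphi$ is *all* an agent believes has its intended meaning only if no relevant state is missing from the model [2, 5, 11].

These constructions proceed by induction on the order of beliefs. Lorini [16] proposed a direct one. A state consists of a valuation and a belief base for each agent, and an agent considers possible the states which satisfy her base. The *universal context* is the set of all states. He interpreted only believing in it, compared it with the inductive construction, and proved that model checking is PSPACE-hard.

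The agents of [16] are not introspective and its language has no group operators. Introspection, distributed belief and common belief are left there for future work. Distributed belief was later given a belief base semantics in [12]. De Lima, Lorini & Schwarzentruber [7] proved that model checking only believing is PSPACE-complete when bases are drawn from finite vocabularies, and again left introspection open. An introspective accessibility relation is suggested in [6].

The aim of this paper is to find out what logic the universal model has once these features are present together. One might expect a good answer, since distributed knowledge [8] and introspective multi-agent only knowing [2, 11] have both been axiomatized. We show that, from three agents on, the logic is as complex as true second-order arithmetic. It has no recursive axiomatization, and the validity of some formulas can be changed by forcing. The language responsible for this is propositional and has no fixpoint, temporal or dynamic operators. We also show that other sufficiently rich universal models cannot restore axiomatizability.

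Two lines of earlier work are closest to ours. Brandenburger & Keisler [4] proved that no belief model allows every first-order definable event to be only believed ('assumed', in their terminology). Their theorem leaves room for topologically complete models, and ours concerns the logic of those models.

The second line concerns three commuting S5 modalities. Their logic is undecidable [17], a fact applied to group agency in [13], and set theory can be translated into it [1]. We borrow from Tarski & Givant [20] and Andréka & Németi [1] the idea of storing a tuple in one variable so that three variables suffice. Those logics, however, are recursively enumerable, and their atoms denote arbitrary relations. In a universal model the atoms say nothing about the agents' types. Relations, equality, tuples and the standard natural numbers all have to be defined from beliefs.

Section 2 presents the semantics. Section 3 contains the main result, for belief and for knowledge, and Section 4 its counterpart for finite belief bases. Section 5 extends the lower bounds to other universal models. Section 6 shows that each of the three features is needed. Section 7 deals with model checking and Section 8 concludes. Proofs are in the appendix.

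## 2 Belief base semantics with introspection

### 2.1 Multi-agent belief bases

Fix a countably infinite set $\mathit{Atm}$ of atoms and a set $\mathit{Agt}=\{1,\dots,n\}$ of agents. The language $\mathcal L_0$ of explicit belief is
$$\alpha ::= p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha .$$
A formula of $\mathcal L_0$ is *$i$-objective* if it is a Boolean combination of atoms and formulas $\triangle_j\alpha$ with $j\neq i$.

**Definition 1 (State [16]).** A *base* is a subset of $\mathcal L_0$. A *state*, or multi-agent belief base, is a tuple $B=(B_1,\dots,B_n,V)$ of $n$ bases and a valuation $V\subseteq\mathit{Atm}$. We put $B\models p$ iff $p\in V$, and $B\models\triangle_i\alpha$ iff $\alpha\in B_i$, with the usual Boolean clauses. A state satisfies a base if it satisfies all its members. It is *correct* if $B\models B_i$ for all $i$, and *finite* if $V$ and all $B_i$ are finite.

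A *context* is a set of states. We use the universal context $\mathbf B$ of all states, the context $\mathbf{CB}$ of correct states and the context $\mathbf{FB}$ of finite states.

Valuations, bases and states carry the product topology. These spaces are compact and metrizable. The clopen subsets of $\mathbf B$ are the sets defined by formulas of $\mathcal L_0$.

**Definition 2 (Introspective alternatives [6]).** $B\,\mathcal R_i\,B'$ iff $B'\models B_i$ and $B'_i=B_i$. For a nonempty $G\subseteq\mathit{Agt}$, let $\mathcal R_G=\bigcap_{i\in G}\mathcal R_i$.

Each $\mathcal R_i$ is transitive and Euclidean, and on $\mathbf{CB}$ it is an equivalence relation. Thus $\mathbf B$ models K45 belief and $\mathbf{CB}$ models S5 knowledge.

### 2.2 Interpretation of the epistemic languages

Formulas are built from atoms by Boolean connectives and the following operators.

**Definition 3 (Satisfaction).** At a state $B$ of a context $\mathit{Cxt}$:

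- $\Box_G\varphi$ holds iff $\varphi$ holds at all $B'\in\mathit{Cxt}$ with $B\,\mathcal R_G\,B'$;
- $\mathsf N_i\varphi$ holds iff $\varphi$ holds at all $B'\in\mathit{Cxt}$ with $B'\not\models B_i$ and $B'_i=B_i$;
- $\Box^c_i\varphi$ holds iff $\varphi$ holds at all $B'\in\mathit{Cxt}$ with $B'\not\models B_i$.

A formula is *valid* in a context if it holds at all its states.

The operator $\Box_G$ expresses distributed belief. We write $\Diamond_G$ for its dual and $\Box_i$ for $\Box_{\{i\}}$. The other two operators express 'believing at most'. The operator $\Box^c_i$ is that of [16], unchanged. The operator $\mathsf N_i$ is its introspective version, which keeps the agent's own state fixed as in [11, 15]. Only believing is
$$\mathsf O_i\varphi=\Box_i\varphi\wedge\mathsf N_i\neg\varphi .$$

The language $\mathcal L_D$ has the operators $\Box_G$ alone. The languages $\mathcal L_O$, $\mathcal L_N$ and $\mathcal L_c$ extend it by the operators $\mathsf O_i$, $\mathsf N_i$ and $\Box^c_i$, respectively. So $\mathcal L_O$ is a fragment of $\mathcal L_N$. In $\mathbf{CB}$ the operator $\mathsf N_i$ is vacuous, and we use $\mathcal L_c$ there. None of these languages contains $\triangle_i$.

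## 3 Universal context

Let $\mathrm{Th}_1$ be the set of true first-order sentences about $(\mathbb N,+,\times)$. Let $\mathrm{Th}_2$ be the set of true sentences when quantifiers over all subsets of $\mathbb N$ are also allowed. Two problems are *equivalent* if each has a computable many-one reduction to the other.

**Theorem 1.** *Let $n\ge3$. Each of the following is equivalent to $\mathrm{Th}_2$:*

1. *validity in $\mathbf B$, for any one of $\mathcal L_O$, $\mathcal L_N$ and $\mathcal L_c$;*
2. *validity in $\mathbf{CB}$ for $\mathcal L_c$.*

The proof rests on three observations.

First, only believing can express that an agent excludes nothing outside a reserved set of valuations. For two such agents, distributed belief quantifies freely over the base of a third agent. This gives a logic with three variables, of three different sorts, and no equality.

Second, inside her reserved valuations an agent can hold beliefs that single out finitely many bases of another agent. One base can therefore store a whole assignment, and three variables simulate any number.

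Third, a base can describe any closed set of bases. Every infinite set of bases has an infinite discrete subset, and all subsets of a discrete set are differences of closed sets. This yields quantification over all subsets of a copy of $\mathbb N$.

**Corollary 2.** *Let $n\geq 3$. There is a formula of $\mathcal L_O$ which, provably in ZFC, is valid in $\mathbf B$ iff every real is constructible. If ZFC is consistent, it neither proves nor refutes that this formula is valid.*

Indeed, "every real is constructible" can be written as a sentence of second-order arithmetic. It holds in Gödel's $L$ and fails after adding a Cohen real [14]. Our reduction is proved correct in ZFC.

## 4 Finite belief bases

The argument just described uses infinite bases, even to single out one base of another agent. Excluding them lowers the complexity, but the logic is still not axiomatizable.

**Theorem 3.** *Let $n\ge3$. Validity in $\mathbf{FB}$ for $\mathcal L_N$ is equivalent to $\mathrm{Th}_1$.*

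The difference from [7] is that the bases in $\mathbf{FB}$ are not drawn from a finite vocabulary fixed in advance.

## 5 Possibility structures

We now abstract from the way in which a universal model is built. Let $S=2^{\mathit{Atm}}$.

**Definition 4 (Possibility structure).** A possibility structure gives each agent $i$ a nonempty set $T_i$ of *types*, and each $x\in T_i$ a *possibility set*
$$P_i(x)\subseteq W_{-i}=S\times\prod_{j\ne i}T_j .$$
A state $s$ consists of a valuation and a type $s_i$ for each agent. Its projection to $W_{-i}$ is $s_{-i}$. We put $s\,\mathcal R_i\,s'$ iff $s'_i=s_i$ and $s'_{-i}\in P_i(s_i)$. The operator $\Box_G$ is interpreted by $\bigcap_{i\in G}\mathcal R_i$. The operator $\mathsf N_i$ ranges over the states $s'$ with $s'_i=s_i$ and $s'_{-i}\notin P_i(s_i)$.

**Definition 5 (Completeness).** A possibility structure is:

- *finitely complete* if, for all $i\neq j$, every nonempty finite union of sets
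$$\{w\in W_{-i}: \text{the valuation of } w \text{ satisfies }\gamma\text{ and } w_j\in F\},$$
with $\gamma$ propositional and $F$ finite or equal to $T_j$, is a possibility set of $i$;
- *complete* if the $T_j$ carry Hausdorff topologies such that, for each $i$, every nonempty closed subset of $W_{-i}$ is a possibility set of $i$.

A complete structure has *closed graphs* if each set $\{(x,w):w\in P_i(x)\}$ is closed.

Completeness implies finite completeness. Neither requires continuity or measurability of the maps $P_i$. There are three main examples.

- **The universal context.** Types are bases, and $P_i(x)$ is the set of $w$ such that the state $(x,w)$ satisfies $x$. A closed subset of $W_{-i}$ is the possibility set of the base of all $i$-objective formulas true throughout it. The graph of $P_i$ is defined by the formulas $\triangle_i\alpha\to\alpha$. So $\mathbf B$ is complete with closed graphs.
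- **The universal possibility structure over $S$ [18].** Each $T_i$ is compact Hausdorff, and $P_i$ is a homeomorphism onto the Vietoris space of nonempty compact subsets of $W_{-i}$. So it is complete with closed graphs.
- **The universal type space over $S$ [19].** Each $T_i$ is compact metrizable and homeomorphic to the space of Borel probability measures on $W_{-i}$, with the weak topology. Let $P_i(x)$ be the support of $x$, so that belief means truth throughout the support. Every nonempty closed set is a support, so the structure is complete. We call it the *Mertens–Zamir structure*.

**Theorem 4.** *Let $n\ge3$.*

1. *In every finitely complete structure, the set of valid $\mathcal L_O$-formulas is not recursively enumerable.*
2. *There is a computable map $\sigma\mapsto\varphi_\sigma\in\mathcal L_N$ such that, in every complete structure, $\varphi_\sigma$ is valid iff $\sigma\in\mathrm{Th}_2$.*
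3. *There is such a map into $\mathcal L_O$ which works in every complete structure with closed graphs and in the Mertens–Zamir structure.*

The maps do not depend on the structure. Hence $\mathrm{Th}_2$ also reduces to $\mathcal L_N$-validity in any nonempty class of complete structures.

## 6 Decidable fragments

The *non-introspective semantics* is obtained by deleting the condition $B'_i=B_i$ from Definitions 2 and 3. Then $\mathsf N_i$ becomes $\Box^c_i$, and we recover the semantics of [16] extended by distributed belief.

**Theorem 5.** *For every $n$, the following problems are decidable:*

1. *validity for $\mathcal L_D$, in $\mathbf B$ and in $\mathbf{CB}$;*
2. *validity for $\mathcal L_N$ in $\mathbf B$ under the non-introspective semantics;*
3. *validity in $\mathbf B$ for the $\mathcal L_N$-formulas in which every group $G$ is a singleton.*

Thus, in $\mathbf B$, any two of introspection, distributed belief and only believing give a decidable logic.

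## 7 Model checking

Let $B^\emptyset$ be the state whose bases and valuation are all empty. It belongs to each of our contexts, and it is a state of maximal general uncertainty in the sense of [16]. Model checking has its full complexity at this one state.

**Theorem 6.** *Let $n\ge3$. For each language and context in Theorem 1, the set of formulas true at $B^\emptyset$ is equivalent to $\mathrm{Th}_2$. For $\mathcal L_N$ and $\mathbf{FB}$, it is equivalent to $\mathrm{Th}_1$.*

## 8 Conclusion

For three or more introspective agents, the logic of distributed belief and only believing in the universal belief base model is equivalent to true second-order arithmetic. No finitely complete replacement for this model has a recursively axiomatizable logic. An effective theory must therefore restrict the language or give up finite completeness, for example through finite vocabularies. Theorem 3 shows that, with believing at most, requiring each base to be finite is not enough.

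We have not settled the case of two agents, for which our simulation of quantifiers is unavailable. We also do not know whether Theorem 3 holds for $\mathcal L_O$.

## A Proofs

### A.1 Two intermediate lemmas

Let $n\geq3$. By a *model* we mean a possibility structure or one of the three contexts. In a context, an agent's type is her base, and $T_i$ is the set of bases (finite ones for $\mathbf{FB}$). In every model, $\mathcal R_i$ preserves the type of $i$, and $\mathcal R_i(s)$ depends only on that type. So the truth of $\Box_G\varphi$ depends only on the types of the members of $G$.

**Colours.** Fix $m\ge2$. We use $2m+2$ *colours*, each with an owner and a target.

- The colours $+$ and $-$ have owner 1 and target 3.
- For $j\in\{2,3\}$ and $1\le r\le m$, the colour $(j,r)$ has owner $j$ and target 1.

Choose distinct atoms $p_c$, one for each colour, and put
$$\gamma_c=p_c\wedge\bigwedge_{d\ne c}\neg p_d,\qquad o_i=\bigvee_{c\text{ owned by }i}\gamma_c .$$
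The formulas $o_1,o_2,o_3$ are mutually exclusive, and the empty valuation falsifies all three. If $c$ has owner $i$ and target $j$, put
$$\lambda_c=\Diamond_{\{i,j\}}\gamma_c .$$
We write $\lambda_c(x,y)$ if this formula holds when the owner has type $x$ and the target has type $y$.

**Quantifiers.** A *selector* is a triple of formulas $\delta_1,\delta_2,\delta_3$ such that:

- **(S1)** the truth of $\delta_i$ depends only on the type of $i$, and the set $I_i$ of types making it true is nonempty;
- **(S2)** for each triple in $I_1\times I_2\times I_3$ there is a state $s$ with these types such that $s\,\mathcal R_i\,s$ for $i=1,2,3$.

Given a selector, let $\delta=\delta_1\wedge\delta_2\wedge\delta_3$. For $\{i,j,k\}=\{1,2,3\}$ define
$$\exists_k\psi=\Diamond_{\{i,j\}}(\delta_k\wedge\psi),\qquad\forall_k\psi=\neg\exists_k\neg\psi .$$
A *triple formula* is built from the $\lambda_c$ by Boolean connectives and the $\exists_k$. Its truth depends only on the types of agents 1, 2 and 3. We always evaluate it at triples in $I_1\times I_2\times I_3$.

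The formula $\exists_k\psi$ holds at a triple iff $\psi$ holds after replacing the $k$-th component by some member of $I_k$. The forward direction holds because $\mathcal R_{\{i,j\}}$ preserves the types of $i$ and $j$. Conversely, apply (S2) to the modified triple to obtain $s'$. For every state $s$ with the original types we have $s'\in\mathcal R_i(s')=\mathcal R_i(s)$, and likewise for $j$.

**Registers.** For $j\in\{2,3\}$, the $r$-th *register* of $y\in I_j$ is
$$y[r]=\{x\in I_1:\lambda_{j,r}(y,x)\}.$$
For $a\subseteq I_1$ put
$$a^{\pm}=\{z\in I_3:\lambda_\pm(x,z)\text{ for some }x\in a\},\qquad \mathrm{rel}(a)=\{(z[1],z[2]):z\in a^+\setminus a^-\}.$$
For a family $\mathcal C$ of subsets of $I_1$, let $\mathfrak C$ be the first-order structure $(\mathcal C,\subseteq,A)$, where $A(a,b,b')$ means $(b,b')\in\mathrm{rel}(a)$.

**Lemma 1.** *Let $\mathcal C$ be nonempty. Suppose that every tuple in $\mathcal C^m$ is the tuple of registers of some member of $I_2$ and of some member of $I_3$. Suppose that a triple formula $\eta$ says that all registers of the third component belong to $\mathcal C$. From a first-order sentence $\theta$ with variables among $v_1,\dots,v_m$ one can compute a triple formula $\theta^*$ which holds at all triples if $\mathfrak C\models\theta$, and at none otherwise.*

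*Proof.* The formula $e_{r,s}=\forall_1(\lambda_{2,r}\leftrightarrow\lambda_{3,s})$ holds at $(x,y,z)$ iff $y[r]=z[s]$. Express equality by two inclusions. Define a translation which commutes with the Boolean connectives by
$$\begin{aligned}
(v_r\subseteq v_s)^\circ&=\forall_1(\lambda_{2,r}\to\lambda_{2,s}),\\
A(v_r,v_s,v_t)^\circ&=\exists_3\big(\exists_1(\lambda_{2,r}\wedge\lambda_+)\wedge\neg\exists_1(\lambda_{2,r}\wedge\lambda_-)\wedge e_{s,1}\wedge e_{t,2}\big),\\
(\exists v_r\chi)^\circ&=\exists_3\Big(\eta\wedge\bigwedge_{s\ne r}e_{s,s}\wedge\exists_2\big(\bigwedge_s e_{s,s}\wedge\chi^\circ\big)\Big).
\end{aligned}$$
We claim that, if all registers of $y$ are in $\mathcal C$, then $\chi^\circ$ holds at $(x,y,z)$ iff $\mathfrak C\models\chi$ under the assignment $v_r\mapsto y[r]$.

The atomic cases restate the definitions. In the last clause, $\exists_3$ chooses an assignment in $\mathcal C^m$ which agrees with the current one except possibly at $v_r$. By hypothesis every such assignment is available. Then $\exists_2$ copies it into the second component, which is again always possible. So the claim follows by induction.

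Finally, put $\theta^*=\exists_3\big(\eta\wedge\exists_2(\bigwedge_s e_{s,s}\wedge\theta^\circ)\big)$. ∎

Since $\delta$ is satisfiable, we obtain
$$\delta\to\theta^*\text{ is valid}\iff\mathfrak C\models\theta. \tag{1}$$

**Represented families.** Let $i\le3$, and let $j$ be the common target of the colours owned by $i$. A *family* for $i$ assigns a set $F_c\subseteq T_j$ to each such colour $c$. It is *represented* by $x\in I_i$ if
$$\lambda_c(x,y)\iff y\in F_c\qquad\text{for all these }c\text{ and all }y\in I_j .$$
Consider the following conditions.

- **(R1)** For each $i\leq3$, every family of finite subsets of $I_j$ is represented.
- **(R2)** $T_3$ has a Hausdorff topology and a closed subset $Z$ with two properties. Every $m$-tuple of singleton subsets of $I_1$ is the tuple of registers of a member of $Z\cap I_3$. Every family $(F_+,F_-)$ of closed subsets of $Z$ is represented.

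**Lemma 2.** *Let $\mathcal C$ be the family of singleton subsets of $I_1$.*

1. *Under (R1), Lemma 1 applies, and every finite binary relation on $\mathcal C$ is $\mathrm{rel}(a)$ for some $a\in\mathcal C$.*
2. *There is a computable map $\sigma\mapsto\sigma^\dagger$, independent of $m$ and of the model, such that under (R1) and (R2) we have $\mathfrak C\models\sigma^\dagger$ iff $\sigma\in\mathrm{Th}_2$.*

*Proof.* (1) By (R1), every tuple of singletons occurs as a tuple of registers in $I_2$ and in $I_3$. Take
$$\eta=\bigwedge_r\Big(\exists_1\lambda_{3,r}\wedge\forall_2\big(\exists_1(\lambda_{2,r}\wedge\lambda_{3,r})\to\forall_1(\lambda_{3,r}\to\lambda_{2,r})\big)\Big).$$
This says that each $z[r]$ is nonempty and is included in every $y[r]$ that it meets. Since $y[r]$ can be any singleton, it holds exactly when each $z[r]$ is a singleton.

Given a finite $Q\subseteq\mathcal C^2$, choose for each $q\in Q$ a type $z_q\in I_3$ whose first two registers form $q$. If $x$ represents $F_+=\{z_q:q\in Q\}$ and $F_-=\emptyset$, then $\mathrm{rel}(\{x\})=Q$.

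(2) Write $b\mathrel\varepsilon a$ for $A(a,b,b)$, and let $\mathrm{ext}(a)=\{b\in\mathcal C:b\mathrel\varepsilon a\}$. A *chain* is a nonempty subset of $\mathcal C$ on which $\varepsilon$ is a strict linear order without a greatest element. A chain is *good* if it has order type $\omega$ and each of its subsets has the form $\mathrm{ext}(a)$. We need three facts.

*(a) There is a chain.* By part 1, choose successively $a_k$ with $\mathrm{ext}(a_k)=\{a_0,\dots,a_{k-1}\}$. Inductively this set has $k$ elements, so the $a_k$ are distinct. Hence $a_l\mathrel\varepsilon a_k$ iff $l<k$.

*(b) Every chain contains a good chain.* Pass to a subchain $X$ of type $\omega$. For $b\in X$, choose $z_b\in Z\cap I_3$ with all registers equal to $b$. These types are distinct. Every infinite Hausdorff space has an infinite discrete subspace, so $\{z_b:b\in X'\}$ is discrete for some infinite $X'\subseteq X$.

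Let $Y\subseteq X'$ and $D=\{z_b:b\in Y\}$. If $U$ is open and $U\cap D=\{d\}$, then $U\cap\overline D\subseteq\overline{U\cap D}=\{d\}$. So $D$ is open in $\overline D$. Therefore $F_+=\overline D$ and $F_-=\overline D\setminus D$ are closed subsets of $Z$. If $x$ represents them, then $\{x\}^+\setminus\{x\}^-=D$, and so $\mathrm{ext}(\{x\})=Y$. Thus $X'$ is good.

*(c) Every chain contained in a good chain is good.* This is immediate from the definition.

Suppose that $\mathrm{ext}(u)$ is good, and identify it with $\mathbb N$ through its order. Zero, successor and order are first-order definable from $u$. Moreover, $k+l=t$ holds iff $(l,t)\in\mathrm{rel}(a)$ for every $a$ such that

- $(0,k)\in\mathrm{rel}(a)$, and
- for all $f,g\in\mathrm{ext}(u)$ with $f<l$, if $(f,g)\in\mathrm{rel}(a)$ then $(f+1,g+1)\in\mathrm{rel}(a)$.

This is correct because the least relation with these two properties is $\{(f,k+f):f\le l\}$, which is finite and hence of the form $\mathrm{rel}(a)$. Multiplication is defined in the same way, starting from $(0,0)$ and passing from $(f,g)$ to $(f+1,g+k)$.

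Write $\sigma$ with addition and multiplication as relations, and with equality of sets expressed through membership. Obtain $\sigma^u$ by restricting number quantifiers to $\mathrm{ext}(u)$, letting set quantifiers range over $\mathcal C$, reading membership as $\varepsilon$, and substituting the definitions above. If $\mathrm{ext}(u)$ is good, all its subsets are available, so $\sigma^u$ holds iff $\sigma$ is true.

We do not need to define goodness, since being a chain is first-order definable. Let $\sigma^\dagger$ say:

> There is $u$ such that $\mathrm{ext}(u)$ is a chain, and $\sigma^{u'}$ holds for every $u'$ such that $\mathrm{ext}(u')$ is a chain contained in $\mathrm{ext}(u)$.

If $\sigma$ is true, use (a) and (b) to choose $u$ with $\mathrm{ext}(u)$ good. By (c), it witnesses $\sigma^\dagger$. Conversely, if $u$ witnesses $\sigma^\dagger$, then (b) gives a good chain $\mathrm{ext}(u')\subseteq\mathrm{ext}(u)$. Since $\sigma^{u'}$ holds, $\sigma$ is true. ∎

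### A.2 Proof of Theorem 4

For $i\le3$, let $H_i$ be the set of members of $W_{-i}$ whose valuation falsifies $o_i$. Call $x\in T_i$ *modest* if $H_i\subseteq P_i(x)$. A state with empty valuation at which agents 1, 2 and 3 are modest is accessible from itself for all three. So (S2) holds whenever the $I_i$ consist of modest types.

For a family $F$ for $i$, with target $j$, let
$$E_i(F)=H_i\cup\bigcup_{c\text{ owned by }i}\{w\in W_{-i}:\text{the valuation of }w\text{ satisfies }\gamma_c\text{ and }w_j\in F_c\}.$$
This set is nonempty, and it is closed if the $F_c$ are closed. If $P_i(x)=E_i(F)$, then
$$\lambda_c(x,y)\Rightarrow y\in F_c,\qquad\quad (y\in F_c\text{ and }y\text{ is modest})\Rightarrow\lambda_c(x,y). \tag{2}$$
The first implication follows from the definition of $E_i(F)$. For the second, take any state with types $x,y$ and valuation $\{p_c\}$. It is possible for $i$ because $y\in F_c$, and for $j$ because its valuation falsifies $o_j$.

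We use two selectors.

*The selector $\delta_i^N=\mathsf N_i\,o_i$.* Here $I_i$ is the set of modest types. By (2), any type with possibility set $E_i(F)$ represents $F$.

*The selector $\delta_i^O=\mathsf O_i\bigwedge_{c\text{ owned by }i}(\gamma_c\to\lambda_c)$.* A formula $\mathsf O_i\psi$ holds for $x$ iff $P_i(x)$ is exactly the set of $w$ such that $\psi$ holds at $(x,w)$. The displayed conjunction holds whenever $o_i$ is false, so all types in $I_i$ are modest. Now suppose that all $F_c$ consist of modest types and $P_i(x)=E_i(F)$. By (2), $\lambda_c(x,y)$ iff $y\in F_c$, for every $y\in T_j$. So the conjunction holds at $(x,w)$ iff $w\in E_i(F)$. Hence $x\in I_i$, and $x$ represents $F$.

In a finitely complete structure, $E_i(F)$ is a possibility set whenever the $F_c$ are finite. Taking them empty shows that $I_i\neq\emptyset$. Thus both triples are selectors and satisfy (R1).

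**Item 1.** Use $\delta^O$. By Trakhtenbrot's inseparability theorem [3], no decidable set contains all finitely satisfiable first-order sentences with one binary relation and no unsatisfiable ones.

Given such a sentence $\chi$, let $\theta$ say that there are $u,a$ such that $\mathrm{ext}(u)$ is nonempty and, equipped with the restriction of $\mathrm{rel}(a)$, satisfies $\chi$. Choose $m\geq2$ at least the number of variables of $\theta$. By Lemma 2(1), $\mathfrak C\models\theta$ if $\chi$ is finitely satisfiable. Clearly $\mathfrak C\not\models\theta$ if $\chi$ is unsatisfiable.

By Lemma 1, exactly one of $\delta\to\theta^*$ and $\delta\to\neg\theta^*$ is valid. An enumeration of the valid formulas would decide which one, contradicting inseparability.

**Item 2.** Use $\delta^N$. By completeness, (R2) holds with $Z=T_3$. Choose $m\geq2$ at least the number of variables of $\sigma^\dagger$, and put
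$$\varphi_\sigma=\delta\to(\sigma^\dagger)^*.$$
The claim follows from (1) and Lemma 2.

**Item 3.** Use the same formula with $\delta^O$. Only (R2) remains to be checked. It suffices to find a closed set $Z\subseteq T_3$ of modest types such that every closed superset of $H_3$ is the possibility set of a member of $Z$. Then the families of singletons for agent 3 are represented by members of $Z$. Moreover, closed subsets of $Z$ consist of modest types, so every pair of them is represented by completeness.

If the graphs are closed, take all modest types. Their set $\bigcap_{w\in H_3}\{z:w\in P_3(z)\}$ is closed.

In the Mertens–Zamir structure, fix a probability measure $\mu$ with support $H_3$. Let $Z$ consist of the types $z$ with $\int f\,dz\ge\frac12\int f\,d\mu$ for all continuous $f\ge0$. This set is closed and its members are modest. If $\nu$ has support $E\supseteq H_3$, then $(\mu+\nu)/2$ belongs to $Z$ and has support $E$. ∎

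### A.3 Proof of Theorem 1

**Upper bounds.** A state is coded by a subset of $\mathbb N$. The conditions $B'\models B_i$ and $B'_i=B_i$, and correctness, are arithmetical in the codes. So Definition 3 translates validity of a formula effectively into a sentence of second-order arithmetic. This remains true if common belief is added, since a finite path of states is coded by one set.

**Lower bounds.** The universal context is complete with closed graphs. So Theorem 4(3) gives the result for $\mathcal L_O$, and hence for $\mathcal L_N$.

For $\mathcal L_c$, let $\mathit{Cxt}$ be $\mathbf B$ or $\mathbf{CB}$, and put $\delta_i=\Box^c_i\,o_i$. Then $I_i$ is the set of bases satisfied by every state of $\mathit{Cxt}$ that falsifies $o_i$. It contains the empty base.

*Claim.* Let $B$ be a state with $B_i\in I_i$ for $i\le3$ and all other bases empty. Suppose that for each $i\le3$, either $B\not\models o_i$ or $B\models B_i$. Then $B$ is correct.

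For $\mathit{Cxt}=\mathbf B$ this is immediate. For $\mathbf{CB}$, suppose that it fails. Choose a formula $\alpha$ of least length $d$ which is false at $B$ and belongs to some $B_i$. For this $i$ we have $B\not\models o_i$. Obtain $B'$ by deleting all formulas of length at least $d$ from all bases. The states $B$ and $B'$ agree on all formulas of length at most $d$, because these only test membership of shorter formulas. By minimality of $d$, the state $B'$ is correct. It falsifies $o_i$, and $B_i\in I_i$, so $B'\models\alpha$. Hence $B\models\alpha$, a contradiction.

Applying the Claim with the empty valuation gives (S2).

Next, let $F$ be a family of closed sets for $i$, with target $j$. Let $x$ be a base of $i$-objective formulas defining $E_i(F)$. Then $x\in I_i$, and $\lambda_c(x,y)$ implies $y\in F_c$. Conversely, let $y\in F_c\cap I_j$. Consider the state with bases $x$ for $i$ and $y$ for $j$, all other bases empty, and valuation $\{p_c\}$. It satisfies $x$ and falsifies $o_j$, so it is correct by the Claim. It therefore witnesses $\lambda_c(x,y)$.

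So every family of closed sets is represented. This gives (R1), and (R2) with $Z=T_3$. By (1) and Lemma 2, $\delta\to(\sigma^\dagger)^*$ is valid iff $\sigma\in\mathrm{Th}_2$. ∎

### A.4 Proof of Theorem 3

Finite states are coded by numbers and the relations between them are decidable. This gives the reduction to $\mathrm{Th}_1$.

For the converse, all states and bases below are finite, and $P_i$ and modesty are understood relative to $\mathbf{FB}$. Use $\delta_i=\mathsf N_i\,o_i$. As in A.2, this is a selector and $I_i$ is the set of modest bases, which contains $\emptyset$.

Let $\Sigma$ range over finite subformula-closed subsets of $\mathcal L_0$. Replacing a base $x$ by $x\cap\Sigma$ in a state does not change the truth of members of $\Sigma$. Therefore
$$P_i(x)\subseteq P_i(x\cap\Sigma). \tag{3}$$
In particular, $x\in I_i$ implies $x\cap\Sigma\in I_i$. Also,
$$P_i(x)\subseteq P_i(x_0)\quad\text{if }x_0\subseteq x\text{ and }x_0\text{ consists of }i\text{-objective formulas}. \tag{4}$$

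Call a subset of $I_i$ *finitely determined* if, for some $\Sigma$, membership of $x\in I_i$ depends only on $x\cap\Sigma$. Equivalently, it is defined within $I_i$ by a Boolean combination of formulas $\triangle_i\alpha$. Let $\mathcal C$ be the family of finitely determined subsets of $I_1$.

Let $c$ have owner $i$ and target $j$. For $x\in I_i$ and $y\in I_j$, the relation $\lambda_c(x,y)$ says that some state with these two bases satisfies $\gamma_c$ and $x$. Such a state satisfies $y$ automatically, by modesty. For fixed $x$, this tests only finitely many formulas for membership in $y$. So all registers belong to $\mathcal C$, and the sets $\{x\}^\pm$ are finitely determined.

Conversely, let $\beta_1,\dots,\beta_m$ be Boolean combinations of formulas $\triangle_1\alpha$ defining members of $\mathcal C$. The base $\{\gamma_{j,r}\to\beta_r:r\le m\}$ is modest and $j$-objective, and has these members as its registers. Hence Lemma 1 applies with $\eta=\top$.

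Order $\mathcal C^2$ by componentwise inclusion, and let $\max(a)$ be the set of maximal elements of $\mathrm{rel}(a)$. It is first-order definable from $a$ in $\mathfrak C$.

*Claim.* The sets $\max(a)$, for $a\in\mathcal C$, are exactly the finite antichains of $\mathcal C^2$.

Let $a$ be determined by $\Sigma$. By (3), $a^\pm$ is the union of the finitely many sets $\{x\}^\pm$ with $x\in a$ and $x\subseteq\Sigma$. So $a^+\setminus a^-$ is determined by some $\Sigma'$. If $z$ belongs to this set, so does $z\cap\Sigma'$, whose registers include those of $z$ by (3). Thus every maximal pair comes from a subset of $\Sigma'$, and $\max(a)$ is a finite antichain.

Conversely, let $Q$ be a finite antichain. For $q\in Q$ choose a 3-objective base $z_q\in I_3$ whose first two registers form $q$. Put
$$x_0=\Big\{\neg\gamma_-,\ \ \gamma_+\to\bigvee_{q\in Q}\bigwedge_{\alpha\in z_q}\triangle_3\alpha\Big\},\qquad a=\{x\in I_1:x_0\subseteq x\}.$$
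Then $x_0\in a\in\mathcal C$. By (4), $a^-=\emptyset$ and $a^+=\{z\in I_3:z_q\subseteq z\text{ for some }q\in Q\}$. So $Q\subseteq\mathrm{rel}(a)$. By (4) again, every pair in $\mathrm{rel}(a)$ lies below a member of $Q$. Hence $\max(a)=Q$, which proves the Claim.

It follows that the sets $X_a=\{b:(b,b)\in\max(a)\}$ are exactly the finite antichains of $\mathcal C$. They have all finite sizes, since the sets $\{x\in I_1:\tau\in x\}$, for distinct propositional tautologies $\tau$, are pairwise incomparable. Every relation between two finite antichains is a finite antichain of $\mathcal C^2$. So we can quantify over all such relations in $\mathfrak C$.

Let $a$ stand for the number $|X_a|$. Equality of numbers is the existence of a bijection. We have $|X_d|=|X_a|+|X_b|$ iff there are injections from $X_a$ and $X_b$ into $X_d$ whose ranges partition $X_d$. We have $|X_d|=|X_a|\cdot|X_b|$ iff there are maps $f:X_d\to X_a$ and $g:X_d\to X_b$ such that $(f,g)$ is a bijection onto $X_a\times X_b$.

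These conditions are first-order, and the formulas expressing them do not depend on $m$. They interpret $(\mathbb N,+,\times)$ in $\mathfrak C$. Choosing $m$ large enough for each translated sentence, (1) gives the reduction from $\mathrm{Th}_1$. ∎

### A.5 Proof of Theorem 5

**Item 1.** Use first-order variables $v$ and $\bar x=(x_1,\dots,x_n)$, and $(n+1)$-ary predicates $C_i$. Translate $p$ as $p(v)$, and $\Box_G\psi$ as
$$\forall v\,\forall(x_j)_{j\notin G}\Big(\bigwedge_{i\in G}C_i(v,\bar x)\to\psi'\Big),$$
where $\psi'$ is the translation of $\psi$. Any one conjunct can serve as a guard. The guarded fragment is decidable and has the finite model property [10]. It therefore suffices to show that $\varphi$ is satisfiable in $\mathbf B$ iff $\varphi'$ is satisfiable.

From left to right, identify both the set of valuations and the set of bases with one domain of the size of the continuum. Let $C_i$ say that the state satisfies the base of $i$.

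From right to left, take a finite model with domain $D$. For $d\in D$, choose distinct propositional tautologies $\tau_d$, and distinct valuations $V_d$ such that $p\in V_d$ iff $p(d)$ holds, for the atoms $p$ of $\varphi$. We define bases $h_i(d)$ and states
$$h(v,\bar x)=(h_1(x_1),\dots,h_n(x_n),V_v).$$
Put $\tau_e\in h_i(d)$ iff $e=d$. Put any other $\alpha$ in $h_i(d)$ iff it holds at all states $h(v,\bar x)$ with $C_i(v,\bar x)$ and $x_i=d$. This is a legitimate recursion on the length of $\alpha$.

The map $h$ is injective. Since finite sets of states are closed, the states satisfying $h_i(d)$ are exactly the $h(v,\bar x)$ with $C_i(v,\bar x)$ and $x_i=d$. All of them give $i$ the base $h_i(d)$. So the $\mathcal R_G$-successors of $h(v,\bar x)$ are the images of the tuples over which the translation of $\Box_G$ quantifies. By induction, $\varphi$ holds at $h(v,\bar x)$ iff $\varphi'$ holds at $(v,\bar x)$.

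For $\mathbf{CB}$, use a single predicate $C$, read as correctness, in place of all the $C_i$, and test $C(v,\bar x)\wedge\varphi'$. The same proof applies, because the images of tuples in $C$ are correct.

**Item 2.** In this item $\mathcal R_i(B)=\{B':B'\models B_i\}$. The relation $\mathcal R_i$ is closed in $\mathbf B^2$.

Call a finite partition of a space into nonempty cells *regular* if the closure of each cell is a union of cells and no cell has an isolated point. Its *diagram* records which cells lie in the closure of which. Let $\Phi$ be the finite set of atoms of the input formula. We construct regular partitions $\Pi_k$ of $\mathbf B$ with computable diagrams. The partition $\Pi_0$ classifies states by $V\cap\Phi$.

Given $\Pi_k$, the *profile* of $B$ consists of

- the set $v=V\cap\Phi$;
- for each nonempty $G$, the set $M_G$ of cells meeting $\mathcal R_G(B)$;
- for each $i$, the set $J_i$ of cells included in $\mathcal R_i(B)$.

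Put $M_\emptyset=\Pi_k$, and let $\Pi_{k+1}$ classify states by profile. Every profile satisfies the following conditions, where $G$ may be empty:
$$\bigcup J_i\text{ is closed},\qquad M_H\subseteq M_G\ \text{ if }G\subseteq H,\qquad J_i\cap M_G\subseteq M_{G\cup\{i\}}. \tag{5}$$

Let $\pi=(v,(M_G),(J_i))$ be any tuple satisfying (5). Consider the following condition on a state $B$:
$$V\cap\Phi=v,\qquad\bigcup J_i\subseteq\mathcal R_i(B)\text{ for all }i,\qquad\mathcal R_G(B)\cap\overline a\ne\emptyset\text{ for all }G\ne\emptyset,\ a\in M_G. \tag{6}$$
It holds at all states with profile $\pi$. It defines a closed set, because the relations are closed and $\mathbf B$ is compact.

*Claim.* Every neighbourhood of a state $B$ satisfying (6) contains a state $B'\ne B$ with profile $\pi$.

Choose a finite $\Sigma\subseteq\mathcal L_0$ such that the neighbourhood contains all states with the valuation of $B$ whose bases agree with those of $B$ on $\Sigma$. Let $U_i$ be the clopen set of states satisfying $B_i\cap\Sigma$. It includes $\mathcal R_i(B)$.

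For $G\neq\emptyset$ and $a\in M_G$, the set $a\cap\bigcap_{i\in G}U_i$ is nonempty by (6). It is infinite because $a$ has no isolated point. Choose pairwise distinct points $s_{G,a}$ in these sets, and put
$$K_i=\bigcup J_i\ \cup\ \{s_{G,a}:i\in G,\ a\in M_G\}.$$
This is a closed subset of $U_i$. Let $B'_i$ consist of $B_i\cap\Sigma$ and all formulas outside $\Sigma$ which are true throughout $K_i$, and let $B'$ have the valuation of $B$. Every formula has an equivalent outside $\Sigma$, so $\mathcal R_i(B')=K_i$. Deleting a tautology outside $\Sigma$ if necessary ensures $B'\ne B$.

Cells are infinite, so $a\subseteq K_i$ iff $a\in J_i$. If $H\neq\emptyset$ and $a\in M_H$, then $s_{H,a}$ shows that $a$ meets $\bigcap_{i\in H}K_i$. Conversely, let $s\in a\cap\bigcap_{i\in H}K_i$. Let $G$ be such that $s=s_{G,a}$, or let $G=\emptyset$ if $s$ is not a chosen point. Then $a\in M_G$, and $a\in J_i$ for all $i\in H\setminus G$. By (5), $a\in M_{G\cup H}\subseteq M_H$. This proves the Claim.

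The state with empty bases and valuation $v$ satisfies (6). So the cells of $\Pi_{k+1}$ correspond exactly to the tuples satisfying (5). By the Claim, they have no isolated points, and (6) defines the closure of the cell of $\pi$. Whether $B$ satisfies (6) can be read from its profile and the diagram of $\Pi_k$. Hence $\Pi_{k+1}$ is regular, and its cells and diagram are computable.

By induction, a formula over $\Phi$ of modal depth at most $k$ defines a computable union of cells of $\Pi_k$. Indeed, $\Box_G\psi$ holds iff $\psi$ holds on all cells in $M_G$, and $\Box_i^c\psi$ holds iff $\psi$ holds on all cells outside $J_i$. This decides validity.

**Item 3.** The operators $\Box_i$ and $\mathsf N_i$ keep the base of $i$ fixed. Suppose that $\chi$ begins with one of them and occurs in $\psi$ outside the scope of any modality. Then $\Box_i\psi$ is equivalent to
$$(\chi\wedge\Box_i\psi[\top/\chi])\vee(\neg\chi\wedge\Box_i\psi[\bot/\chi]),$$
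where that occurrence is replaced. The same holds for $\mathsf N_i$. So we may assume that the argument of each modality of $i$ is a Boolean combination of atoms and modal formulas of other agents.

We construct regular partitions $\Pi_{i,k}$ of the space $T_i$ of bases, starting with the one-cell partitions. The partitions $\Pi_{j,k}$ for $j\ne i$, together with the partition of $S$ by $V\cap\Phi$, give a regular product partition of $W_{-i}$ with a computable diagram. The profile of $x\in T_i$ is the pair $(M,J)$ of the sets of product cells that meet $P_i(x)$ and that are included in it. Let $\Pi_{i,k+1}$ classify bases by profile.

Now apply the argument of item 2 with the single group $\{i\}$ and with $P_i(x)$ in place of $\mathcal R_i(B)$. Condition (5) says that $\bigcup J$ is closed and $J\subseteq M$. Condition (6) says that $P_i(x)$ includes $\bigcup J$ and meets $\overline a$ for each $a\in M$. It is a closed condition because $P_i$ has a closed graph.

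The proof of the Claim needs two adjustments. Take $\Sigma$ subformula-closed and put $U_i=P_i(x\cap\Sigma)$. This set is clopen, and it includes $P_i(x)$ by the argument for (3). In the new base, add only $i$-objective formulas to define $K_i$. Changes to the base outside $\Sigma$ affect neither the truth of these formulas nor that of members of $\Sigma$. So the new base has possibility set $U_i\cap K_i=K_i$, and the rest of the argument is unchanged.

Thus $\Pi_{i,k+1}$ is regular with a computable diagram. By induction, each formula in the above normal form which has depth at most $k$ and begins with a modality of $i$ defines a computable union of cells of $\Pi_{i,k}$. Since $\mathbf B$ is the full product of $S$ and the $T_i$, this decides validity. ∎

### A.6 Proof of Theorem 6

The upper bounds follow from the translations in A.3 and A.4. For the lower bounds, take the selector and the sentence $\theta$ used in the corresponding reduction for validity. We claim that
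$$\Diamond_3\Diamond_{\{1,2\}}(\delta\wedge\theta^*)$$
holds at $B^\emptyset$ iff $\mathfrak C\models\theta$.

The forward direction follows from Lemma 1. For the converse, choose $(x_1,x_2,x_3)\in I_1\times I_2\times I_3$. Let $B$ have bases $x_1,x_2$ for agents 1 and 2, all other bases empty, and the empty valuation. It belongs to the context. For $\mathbf{CB}$, this follows from the Claim in A.3. Clearly $B^\emptyset\,\mathcal R_3\,B$. The state given by (S2) for $(x_1,x_2,x_3)$ is an $\mathcal R_{\{1,2\}}$-successor of $B$, and it satisfies $\delta\wedge\theta^*$ by Lemma 1. ∎
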